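\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\SAT}{\ensuremath{\mathsf{SAT}}}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\eps}{\varepsilon}

\title{A Case-Free Proof of the Separation Theorem\\
For Random CNF-XOR Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hashing-based algorithms for counting and sampling pass CNF formulas, conjoined
with random XOR-clauses, to a \SAT~solver. Dudek, Meel and Vardi showed that
such clauses push all solutions far apart. Specifically, fix $s\in(0,1)$ and
$\rho>2$, and let each of $\ceil{sn}$ XOR-clauses include each of $n$ variables
independently with probability $p$, where $\rho\log(sn)/(sn)\le p\le 1/2$. Then
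with high probability any two distinct solutions are at Hamming distance
$\Omega(n)$. In this paper, we give a short, self-contained proof in which one
estimate handles all small distances at once, with no case distinction. The
proof works for every $\rho>1$, and we show that the constant $1$ cannot be
lowered.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The geometry of the solution space is a central theme in the study of random
instances of Boolean satisfiability (\SAT). For suitable clause widths and
densities, the solutions of a random fixed-width CNF formula break into
clusters that lie at linear distance from one another \cite{ACR11}, and the
same happens for random fixed-width XOR formulas \cite{AM15,IKKM12}.
Hashing-based model counters \cite{CMV13,ZCSE16} use XOR-clauses of a different
kind, in which every variable is included independently with some probability
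$p$. Dudek, Meel and Vardi \cite[Theorem 2]{DMV17} proved that $\ceil{sn}$ such
clauses leave, with high probability, no two solutions close to each other,
provided that $\rho\log(sn)/(sn)\le p\le1/2$ for constants $s\in(0,1)$ and
$\rho>2$.

Their proof uses a union bound to reduce the theorem to the statement that, for
some $\lambda>0$,
\begin{equation}\label{eq:sum}
\sum_{1\le w\le\lambda n}\binom nw
\left(\frac{1+(1-2p)^w}{2}\right)^{sn}\longrightarrow 0 .
\end{equation}
This limit is where the difficulty lies, and it is quoted from Zhao,
Chaturapruek, Sabharwal and Ermon \cite{ZCSE16}. The summands are awkward
because the quantity in parentheses behaves like $e^{-pw}$ when $pw$ is small
and like a constant when $pw$ is large.

The simplest earlier treatment of such a sum that we know is due to Ferber,
Kwan and Sauermann \cite[Lemma 3.1]{FKS22}, in their work on the singularity of
sparse random matrices. They derive one asymptotic estimate for each of the two
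regimes, divide the sum at $w=\delta/p$ for a sufficiently small $\delta$,
bound the two parts by different calculations, and then choose $\lambda$
sufficiently small in terms of $\delta$. Their lemma concerns $n-1$ equations,
but the argument adapts to $\ceil{sn}$ equations and then covers every
$\rho>1$.

The contribution of this work is a proof that keeps the union bound but has no
need for the two regimes. The idea is to estimate the \emph{reciprocal} of the
probability that a clause tells apart two assignments at distance $w$. This
reciprocal is at most $1/(pw)+2$ for every $w$. When it is multiplied by the
usual bound on $\log\binom nw$, the factor $1/w$ cancels, and the two terms
that remain are precisely the requirement on $p$ and the requirement on
$\lambda$. In particular:
\begin{enumerate}
\item We prove (in Section \ref{sec:separation}) the theorem of Dudek, Meel and
Vardi, for all $\rho>1$ and with an explicit separation constant. The proof
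uses no cutoff, no Taylor expansion, and no quoted estimates other than
$1+x\le e^x$ and $\binom nw\le(en/w)^w$.

\item We show (in Section \ref{sec:threshold}) that the statement is false for
every $s\in(0,1)$ and $\rho<1$. This is a complement, and is not needed for the
proof of the theorem.
\end{enumerate}

\section{Notations and Preliminaries}\label{sec:prelims}

We follow the terminology of \cite{DMV17}. An \emph{XOR-clause} over the
variables $X_1,\dots,X_n$ is an equation $\bigoplus_{i\in I}X_i=b$, where
$I\subseteq\{1,\dots,n\}$ and $b\in\{0,1\}$. In a \emph{random XOR-clause with
variable-probability $p$}, each index belongs to $I$ with probability $p$, the
bit $b$ is uniform, and all these choices are independent. We write $Q^p(n,sn)$
for the conjunction of $\ceil{sn}$ independent clauses of this kind. Conjoining
it with $\ceil{rn}$ independent uniformly random CNF-clauses of width $k$ gives
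the random $k$-CNF-XOR formula $\psi^p_k(n,rn,sn)$.

A formula is \emph{$d$-separated} if no two distinct solutions are at Hamming
distance less than $d$. A sequence of events holds \emph{with high probability}
(w.h.p.) if its probability tends to $1$ as $n\to\infty$. A random formula is
w.h.p.\ \emph{$\Omega(n)$-separated} if it is w.h.p.\ $\lambda n$-separated for
some constant $\lambda>0$.

We say that an XOR-clause \emph{cuts} a set $A$ of variables if it contains an
odd number of them. In that case, flipping the variables of $A$ changes the
truth value of the clause. Hence two solutions of a formula cannot differ
exactly on a set that is cut by one of its XOR-clauses.

Logarithms are natural. (Reading the hypothesis of \cite{DMV17} in base $2$
only makes it more restrictive, so that reading is covered as well.) For
$x\in(0,1]$ we put
\[
h(x)=x\log(e/x).
\]
This function is increasing, since $h'(x)=\log(1/x)$, and it tends to $0$ as
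$x\to0$. The standard inequality $\binom nw\le(en/w)^w$ says that
$\binom nw\le e^{nh(w/n)}$.

\section{The Linear Separation of XOR Solutions}\label{sec:separation}

The case $\rho>2$ of the following theorem gives Theorem 2 of \cite{DMV17}.

\begin{theorem}\label{thm:separation}
Fix $s\in(0,1)$ and $\rho>1$, and suppose that
$\rho\frac{\log(sn)}{sn}\le f(n)\le\frac12$ for all sufficiently large $n$.
Then $Q^{f(n)}(n,sn)$ is w.h.p.\ $\Omega(n)$-separated. More precisely, it is
w.h.p.\ $\lambda n$-separated for every constant $\lambda\in(0,1]$ with
$2h(\lambda)<s(1-1/\rho)$.
\end{theorem}

The proof is given in Section \ref{sec:proofs}. As in \cite{DMV17}, the
conclusion passes to CNF-XOR formulas and includes every constant
variable-probability in $(0,1/2]$.

\begin{corollary}\label{cor:cnfxor}
Under the hypotheses of Theorem \ref{thm:separation}, the formula
$\psi^{f(n)}_k(n,rn,sn)$ is w.h.p.\ $\Omega(n)$-separated for all fixed
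$k\ge1$ and $r\ge0$. This applies in particular when $f(n)$ is a constant
$p\in(0,1/2]$.
\end{corollary}
\begin{proof}
Adding CNF-clauses can only remove solutions, and $\log(sn)/(sn)\to0$.
\end{proof}

\subsection{Proofs}\label{sec:proofs}

It is enough to show that w.h.p.\ every nonempty set of at most $\lambda n$
variables is cut by some clause. This reduction is the one used in
\cite{DMV17}, and is the usual one for the minimum distance of a random linear
code.

The first lemma bounds the expected number of clauses that must be drawn to cut
a given set. The parity identity in its proof is classical; see, for example,
\cite{Gal63}.

\begin{lemma}\label{lem:wait}
Let $a_w$ be the probability that a random XOR-clause with variable-probability
$p\in(0,1/2]$ cuts a given set of $w\ge1$ variables. Then
\[
\frac1{a_w}\le\frac1{pw}+2 .
\]
\end{lemma}
\begin{proof}
If the clause contains $Z$ variables of the set, then $(-1)^Z$ is a product of
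$w$ independent signs, each of mean $1-2p\ge0$. Therefore
\begin{equation}\label{eq:parity}
1-2a_w=\mathsf E\big[(-1)^Z\big]=(1-2p)^w\le e^{-2pw}\le\frac1{1+2pw},
\end{equation}
which rearranges to $a_w\ge pw/(1+2pw)$.
\end{proof}

The second lemma is a coupon-collector calculation: the number of clauses
needed is bounded by multiplying this waiting time by the logarithm of the
number of sets to be cut.

\begin{lemma}\label{lem:cut}
Let $p\in(0,1/2]$, $\lambda\in(0,1]$ and $\eps>0$. Draw $m$ independent random
XOR-clauses over $n$ variables with variable-probability $p$, where
\begin{equation}\label{eq:enough}
\frac{\log(en)}{p}+2nh(\lambda)\le\frac m{1+\eps}.
\end{equation}
The probability that some nonempty set of at most $\lambda n$ variables is cut
by none of the clauses is $O(n^{-\eps})$, with an implied constant that depends
only on $\eps$.
\end{lemma}
\begin{proof}
For $1\le w\le\lambda n$, put $\ell_w=w\log(en/w)=nh(w/n)$. Multiplying Lemma
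\ref{lem:wait} by $\ell_w$ gives
\[
\frac{\ell_w}{a_w}\le\frac{\log(en/w)}{p}+2nh(w/n)\le\frac m{1+\eps},
\]
by \eqref{eq:enough}. So the probability that some set of size $w$ is left
uncut is at most
\[
\binom nw(1-a_w)^m\le e^{\ell_w-ma_w}\le e^{-\eps\ell_w}
=\Big(\frac wn\Big)^{\eps w}e^{-\eps w}
\le n^{-\eps}\,w^{\eps}e^{-\eps w}.
\]
Now sum over $w$, and note that $\sum_{w\ge1}w^\eps e^{-\eps w}$ converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:separation}]
A constant $\lambda$ as in the statement exists because $h(x)\to0$ as $x\to0$.
Take $p=f(n)$ and $m=\ceil{sn}$. The left side of \eqref{eq:enough} is at most
$(s/\rho+2h(\lambda)+o(1))\,n$, and $s/\rho+2h(\lambda)<s$. Hence
\eqref{eq:enough} holds for some fixed $\eps>0$ and all large $n$. By Lemma
\ref{lem:cut}, w.h.p.\ every nonempty set of at most $\lambda n$ variables is
cut, and then any two distinct solutions differ in more than $\lambda n$
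variables.
\end{proof}

\section{The Optimality of the Variable-Probability Bound}\label{sec:threshold}

Dudek, Meel and Vardi left open what happens below $2\log(sn)/(sn)$. Theorem
\ref{thm:separation} shows that separation persists for every constant
$\rho>1$. For $\rho<1$ one meets a familiar obstruction, namely a variable that
occurs in no clause. Such logarithmic thresholds are well known for the rank of
sparse random matrices \cite{Kol99,Coo00}, and one also appears in the lower
bound of \cite[Theorem 2]{ZCSE16}. Since an unsatisfiable formula is vacuously
separated, we must also check that a solution exists, and Lemma \ref{lem:cut}
can be reused for this purpose.

\begin{theorem}\label{thm:optimal}
Fix $0<s<\rho<1$ and let $p=\rho\frac{\log(sn)}{sn}$. Then w.h.p.\ $Q^p(n,sn)$
has two solutions at Hamming distance $1$.
\end{theorem}
\begin{proof}
Let $m=\ceil{sn}\le n$. Each variable, independently of the others, is absent
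from all clauses with probability $(1-p)^m=n^{-\rho+o(1)}$. So some variable is
absent with probability at least $1-\exp(-n^{1-\rho+o(1)})\to1$. Flipping it
turns any solution into another one, and it remains to show that the formula is
w.h.p.\ satisfiable.

Write the formula as a system $Mx=b$ over $\mathbb F_2$, where $M$ is an
$m\times n$ matrix of independent Bernoulli($p$) entries. The system has a
solution if no nonempty set of rows of $M$ sums to zero. Regard the columns of
$M$ as the left sides of $n$ random XOR-clauses over $m$ variables, one
variable for each row. A set of rows sums to zero exactly when no column cuts
it.

We have $\log(em)/p=(s/\rho+o(1))\,n$ and $s/\rho<1$. Thus \eqref{eq:enough},
with $m$ and $n$ exchanged, holds for some fixed $\lambda,\eps>0$ and all large
$n$. By Lemma \ref{lem:cut}, w.h.p.\ no nonempty set of at most $\lambda m$
rows sums to zero. By \eqref{eq:parity}, the probability that some larger set
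of rows sums to zero is at most
\[
2^m\left(\frac{1+e^{-2p\lambda m}}2\right)^n=2^{(s-1+o(1))n}\longrightarrow0,
\]
where we used $pm\to\infty$.
\end{proof}

Given any $s\in(0,1)$ and $\rho<1$, choose $\rho'$ with
$\max(s,\rho)<\rho'<1$. For large $n$, the function $f(n)=\rho'\log(sn)/(sn)$
lies between $\rho\log(sn)/(sn)$ and $1/2$, and yet Theorem \ref{thm:optimal}
shows that separation fails. So for no $s\in(0,1)$ can the constant $1$ in
Theorem \ref{thm:separation} be lowered.

\section{Conclusion}\label{sec:conclusion}

We proved that $\ceil{sn}$ random XOR-clauses, with $s\in(0,1)$ and
variable-probability between $\rho\log(sn)/(sn)$ and $1/2$ for a constant
$\rho>1$, have w.h.p.\ a linearly separated solution space. The proof rests on
one bound for the waiting time until a set is cut. The resulting condition
\eqref{eq:enough} has a plain reading: about $(\log n)/p$ clauses pay for
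touching every variable, and a further $2nh(\lambda)$ clauses pay for the
distance $\lambda n$.

We have not tried to optimize $\lambda$, and we have not examined the boundary
case $\rho=1$. Sums like \eqref{eq:sum} also control the variance of sparse
hash functions in model counting \cite{ZCSE16}, where a bound such as Lemma
\ref{lem:cut}, which is valid for every $n$, may be of use.

\begin{thebibliography}{99}\small

\bibitem{ACR11}
D.~Achlioptas, A.~Coja-Oghlan, and F.~Ricci-Tersenghi.
On the solution-space geometry of random constraint satisfaction problems.
\emph{Random Structures \& Algorithms}, 38(3), 2011.

\bibitem{AM15}
D.~Achlioptas and M.~Molloy.
The solution space geometry of random linear equations.
\emph{Random Structures \& Algorithms}, 46(2), 2015.

\bibitem{CMV13}
S.~Chakraborty, K.~S. Meel, and M.~Y. Vardi.
A scalable approximate model counter.
In \emph{Proc.\ of CP}, 2013.

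\bibitem{Coo00}
C.~Cooper.
On the rank of random matrices.
\emph{Random Structures \& Algorithms}, 16(2), 2000.

\bibitem{DMV17}
J.~M. Dudek, K.~S. Meel, and M.~Y. Vardi.
The hard problems are almost everywhere for random CNF-XOR formulas.
In \emph{Proc.\ of IJCAI}, 2017. arXiv:1710.06378.

\bibitem{FKS22}
A.~Ferber, M.~Kwan, and L.~Sauermann.
Singularity of sparse random matrices: simple proofs.
\emph{Combinatorics, Probability and Computing}, 31(1), 2022. arXiv:2011.01291.

\bibitem{Gal63}
R.~G. Gallager.
\emph{Low-Density Parity-Check Codes}.
MIT Press, 1963.

\bibitem{IKKM12}
M.~Ibrahimi, Y.~Kanoria, M.~Kraning, and A.~Montanari.
The set of solutions of random XORSAT formulae.
In \emph{Proc.\ of SODA}, 2012. arXiv:1107.5377.

\bibitem{Kol99}
V.~F. Kolchin.
\emph{Random Graphs}.
Cambridge University Press, 1999.

\bibitem{ZCSE16}
S.~Zhao, S.~Chaturapruek, A.~Sabharwal, and S.~Ermon.
Closing the gap between short and long XORs for model counting.
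In \emph{Proc.\ of AAAI}, 2016. arXiv:1512.08863.

\end{thebibliography}
\end{document}
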